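# Sharp Local Near-optimality Bounds for Frequency-limited $\mathcal H_2$ Model Order Reduction of Linear Quadratic Output Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency-limited $\mathcal H_2$ near-optimal iterative algorithm (FLHNOIA) reduces a linear quadratic output system by Petrov–Galerkin projection. Its fixed points generally miss the optimality conditions. This paper determines how much accuracy is lost as a result, when the frequency-limited Gramians are computed exactly and the original system is close to a system of order $k$ with invertible Gramians.

On a low-pass band, the worst-case ratio between the error of the best fixed point and the optimal order-$k$ error is of order exactly $k/\log k$. The upper bound is uniform in the band, the poles, the original order and the numbers of inputs and outputs. It improves to $O(\log k)$ if the poles keep a fixed relative distance from the band edges. The lower bound is given by explicit single-input single-output systems and also applies to frequency-limited balanced truncation. On a fixed band-pass interval, the order $k/\log k$ remains an upper bound and is attained for even $k$. There the loss is not bounded independently of the band, even for $k=1$.

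**Keywords:** $\mathcal H_2$-optimal, frequency-limited, lower bound, model order reduction, projection, quadratic output

## 1. Introduction

Consider a linear quadratic output (LQO) system

$$
G:\quad \dot x=Ax+Bu,\qquad y=Cx+\begin{bmatrix}x^TM_1x&\cdots&x^TM_px\end{bmatrix}^T,
$$

with $n$ states and $m$ inputs. All matrices are real, $A$ is Hurwitz, and each $M_i$ is symmetric. With $R(\nu)=(j\nu I-A)^{-1}$ and $\xi(\nu)=R(\nu)B$, its frequency responses are

$$
G_1(j\nu)=C\xi(\nu),\qquad G_{2,i}(j\mu,j\nu)=\xi(\mu)^*M_i\xi(\nu).
$$

The desired frequency range $\Omega$ is either a low-pass band $(-\omega,\omega)$ or a band-pass set $(-\omega_2,-\omega_1)\cup(\omega_1,\omega_2)$ with $0<\omega_1<\omega_2$. Frequency integrals are taken over $\Omega$ unless stated otherwise. The frequency-limited $\mathcal H_2$ norm of [1] is given by

$$
\|G\|^2=\frac1{2\pi}\int\|G_1(j\nu)\|_F^2\,d\nu+\frac1{4\pi^2}\sum_{i=1}^p\iint\|G_{2,i}(j\mu,j\nu)\|_F^2\,d\mu\,d\nu .
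$$

Let $\mathcal M_k$ be the set of stable reduced-order models (ROMs) with $k$ states. The optimal error is

$$
e_k(G)=\inf_{H\in\mathcal M_k}\|G-H\|.
$$

On the whole frequency axis, the $\mathcal H_2$ optimality conditions for LQO systems can be enforced by a projection-based iteration [2, 3]. On a finite band, the analogous iterations do not enforce them in general. For linear systems, such an iteration was introduced in [4], and the optimality conditions were derived in [5]. The discrepancy was analyzed in [6], where it is argued to diminish as $k$ grows. Zulfiqar, Song, Xiao, Uddin and Sreeram [1] extended the conditions and the iteration to LQO systems, and called the resulting algorithm FLHNOIA.

In these works, as in the frequency-weighted method of [7], near-optimality refers to small residuals in the optimality conditions. We know of no earlier upper or lower bound that compares the error of the frequency-limited iteration with $e_k(G)$.

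This paper makes that comparison locally, as $G$ approaches a system of order $k$ with invertible Gramians, and for exact Gramians. It has four contributions.

1. FLHNOIA has a unique attracting fixed point in this regime, and it is the best of all fixed points.
2. On a low-pass band, the error of this fixed point is at most $O(k/\log k)\,e_k(G)$.
3. Explicit systems lose a factor of order $k/\log k$, whatever the initial guess. Frequency-limited balanced truncation loses the same factor on them.
4. For band-pass sets, the upper bound holds with a band-dependent constant, the lower bound holds for even $k$, and the dependence on the band is unavoidable.

The main tool is an inequality for reproducing kernels of rational functions on an interval that holds for arbitrary non-real poles.

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if also $b\lesssim a$. The letter $c$ denotes positive constants.

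## 2. Literature Review

### 2.1. Frequency-limited $\mathcal H_2$ Near-optimal Iterative Algorithm (FLHNOIA) [1]

Quantities belonging to the current ROM carry the subscript $k$. It is convenient to collect all outputs in the operator

$$
\mathcal Cz=\big(Cz,\ \sqrt2\,\xi(\cdot)^*M_1z,\ \dots,\ \sqrt2\,\xi(\cdot)^*M_pz\big)\in\mathbb C^p\oplus L^2\big(\Omega,\tfrac{d\nu}{2\pi};\mathbb C^m\big)^p .
$$

Define

$$
P_{12}=\frac1{2\pi}\int\xi\,\xi_k^*\,d\nu,\qquad X_{12}=\frac1{2\pi}\int R^*\mathcal C^*\mathcal C_kR_k\,d\nu .
$$

Define $P_k$ and $X_k$ in the same way, with the ROM in both positions. In the notation of [1], $P_{12}=P_{12,\omega}$ and $X_{12}=Y_{12,\omega}+2Z_{12,\omega}$.

One step of FLHNOIA sets $V=P_{12}P_k^{-1}$ and $W=X_{12}X_k^{-1}$, and returns

$$
\big((W^TV)^{-1}W^TAV,\ (W^TV)^{-1}W^TB,\ CV,\ V^TM_iV\big). \tag{1}
$$

Other bases of the same subspaces only change the state coordinates. For $M_i=0$ this is the iteration of [4, 6]. The implementation in [1] approximates the integrals with a Butterworth filter, whereas we study the exact integrals.

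### 2.2. Frequency-limited Balanced Truncation (FLBT) [8, 9]

For a linear system, the frequency-limited Gramians factor as $\mathcal P\mathcal P^*$ and $\mathcal O^*\mathcal O$, where

$$
\mathcal Pf=\frac1{2\pi}\int\xi f\,d\nu,\qquad \mathcal Oz=CR(\cdot)z .
$$

FLBT applies (1) with $V=\mathcal Pf$ and $W=\mathcal O^*f'$. Here the columns of $f$ and $f'$ span the $k$ dominant right and left singular directions of $\mathcal O\mathcal P$.

## 3. Main Work

### 3.1. Definition of the Loss Factor

Let $\mathbb E$ be the real Hilbert space obtained by completing the stable LQO systems, with $m$ and $p$ fixed, in the norm above. Call $G_0\in\mathcal M_k$ *regular* if its matrices $P_k$ and $X_k$ are invertible.

**Proposition 3.1.** *Let $G_0$ be regular. There are neighborhoods $\mathcal U,\mathcal U'$ of $G_0$ in $\mathbb E$ and a smooth map $\mathcal R:\mathcal U\to\mathbb E$ with values in $\mathcal M_k$ such that:*

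1. *For every system $G\in\mathcal U$, of any order, $\mathcal R(G)$ is the only fixed point of FLHNOIA in $\mathcal U'$.*
2. *FLHNOIA converges to $\mathcal R(G)$ from every initial guess in $\mathcal U'$.*
3. *$\mathcal R(G)=G$ for $G\in\mathcal M_k\cap\mathcal U$.*

*Proof.* Put

$$
g(\nu)=\mathcal CR(\nu)B=\big(G_1(j\nu),\ \sqrt2\,G_{2,i}(j\cdot,j\nu)\big).
$$

This function is linear in $G$, and $\|g\|\le\sqrt2\|G\|$. As in data-driven balancing [10], the resolvent identity expresses the reduced matrices through frequency responses:

$$
W^TB=\frac1{2\pi}X_k^{-1}\int R_k(\mu)^*\mathcal C_k^*g(\mu)\,d\mu, \tag{2}
$$

$$
W^T(j\nu I-A)V=\frac{X_k^{-1}}{4\pi^2}\iint R_k(\mu)^*\mathcal C_k^*\,\frac{(\nu-\zeta)g(\zeta)-(\nu-\mu)g(\mu)}{\mu-\zeta}\,\xi_k(\zeta)^*\,d\mu\,d\zeta\;P_k^{-1}, \tag{3}
$$

$$
\begin{aligned}
CV&=\frac1{2\pi}\int G_1(j\zeta)\xi_k(\zeta)^*d\zeta\;P_k^{-1},\\
V^TM_iV&=\frac{P_k^{-1}}{4\pi^2}\iint\xi_k(\mu)G_{2,i}(j\mu,j\zeta)\xi_k(\zeta)^*d\mu\,d\zeta\;P_k^{-1}.
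\end{aligned}\tag{4}
$$

Split (3) into two principal-value integrals. Since the Hilbert transform is bounded on $L^2$, the expressions (2)–(4) are bounded linear functions of $G\in\mathbb E$. They depend smoothly on the realization $\theta$ of the current ROM.

Let $\theta_0$ realize $G_0$. At $(\theta_0,G_0)$ we have $V=W=I$. Hence the new realization $\Psi(\theta,G)$ in (1) is well defined, stable and smooth near $(\theta_0,G_0)$. If $G$ has $k$ states, then $V$ and $W$ are square and invertible, so $\Psi(\theta,G)$ is similar to the given realization of $G$.

For $H,G\in\mathbb E$ near $G_0$, let $\mathcal N(H,G)$ be the system realized by $\Psi(\Psi(\theta_0,H),G)$. The step (1) is invariant under similarity. Therefore, for $H\in\mathcal M_k$, $\mathcal N(H,G)$ is the FLHNOIA iterate that follows $H$.

Moreover, $\mathcal N(H,G)=G$ whenever $G\in\mathcal M_k$. In particular, $\partial_H\mathcal N(G_0,G_0)=0$. The uniform contraction principle gives all three assertions, together with

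$$
D\mathcal R(G_0)=\partial_G\mathcal N(G_0,G_0).\qquad\square
$$

Every other fixed point in $\mathcal M_k$ lies outside $\mathcal U'$. Thus $\mathcal R(G)$ is the best fixed point once $G$ is close enough to $G_0$.

**Definition 3.2.** The *loss factor* at a regular $G_0$ is

$$
\kappa(G_0)=\limsup_{G\to G_0,\ G\notin\mathcal M_k}\frac{\|G-\mathcal R(G)\|}{e_k(G)}\ \ge 1,
$$

where $G$ runs over stable systems of all orders. Let $\kappa_k(\Omega)$ be its supremum over all $m$, $p$ and all regular $G_0\in\mathcal M_k$.

### 3.2. Sharp Bounds on the Loss Factor

**Theorem 3.3.** *Let $\Omega=(-\omega,\omega)$. Then*

$$
\kappa_k(\Omega)\asymp\frac{k}{\log(k+1)} .
$$

*More precisely:*

*(a) If $G_0$ is regular with poles $\lambda_i$, and $\rho=\max_i\Big|\log\Big|\dfrac{\lambda_i+j\omega}{\lambda_i-j\omega}\Big|\Big|$, then*

$$
\kappa(G_0)\lesssim\min\Big\{\frac k{\log(k+1)},\ 1+\rho+\log k\Big\}.
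$$

*(b) For each $k$ there is a regular $G_0$ with $m=p=1$ and $\kappa(G_0)\gtrsim k/\log(k+1)$. It can be chosen with $M_1=0$, or with $C=0$.*

**Theorem 3.4.** *Let $\Omega$ be a band-pass set.*

*(a) For all $k$, $\kappa_k(\Omega)\le c\,k/\log(k+1)$, where $c$ depends only on $\omega_2/\omega_1$.*

*(b) For even $k$, $\kappa_k(\Omega)\gtrsim k/\log(k+1)$.*

*(c) $\displaystyle\kappa_1(\Omega)\ge\frac{\pi}{2\sqrt3}\,\frac{\omega_2+\omega_1}{\omega_2-\omega_1}-1$.*

The upper bounds are proved in the rest of this section. The lower bounds are proved in Section 4.

### 3.3. Linearization of FLHNOIA

Let the subscript $k$ now refer to $G_0$. Define the projection kernels

$$
K_o(\nu,\mu)=\frac1{2\pi}\mathcal C_kR_k(\nu)X_k^{-1}R_k(\mu)^*\mathcal C_k^*,\qquad K_c(\nu,\mu)=\frac1{2\pi}\xi_k(\nu)^*P_k^{-1}\xi_k(\mu).
$$

The kernel $K_o$ is regarded as acting on the finite-dimensional range of $\mathcal C_k$. To each kernel $K$ associate

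$$
L(\nu,\mu)=I+(\nu-\mu)\,\mathrm{p.v.}\!\int\frac{K(\nu,\zeta)}{\mu-\zeta}\,d\zeta . \tag{5}
$$

On matrix-valued $L^2(\Omega)$, with the Frobenius norm, define

$$
(Te)(\nu)=\int\big[K_o(\nu,\mu)e(\mu)L_c(\nu,\mu)^*+L_o(\nu,\mu)e(\mu)K_c(\nu,\mu)^*\big]\,d\mu . \tag{6}
$$

**Proposition 3.5.** *For regular $G_0$,*

$$
\kappa(G_0)=\|I-D\mathcal R(G_0)\|\le3+2\|T\|.
$$

*If $G_0$ and $E$ are linear with $m=p=1$, then $D\mathcal R(G_0)E=TE$. In that case, let $\Pi$ be the orthogonal projection onto the span of the entries of $\xi_k$. For $e(\nu)=1/(\nu-z)$ with $z\notin\overline\Omega$,*

$$
(I-T)e=\frac{(e-\Pi e)^2}{e}. \tag{7}
$$

*Proof.* As $G\to G_0$, nearly optimal models $H\in\mathcal M_k$ also tend to $G_0$. Since $H-\mathcal R(H)=0$, the mean value inequality gives

$$
\|G-\mathcal R(G)\|\le\big(\|I-D\mathcal R(G_0)\|+o(1)\big)\|G-H\|.
$$

For the reverse inequality, take $G=G_0+tE$ and use $e_k(G)\le t\|E\|$.

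Next, perturb $G_0$ in the direction $E$. Let $e$ be the corresponding function $g$, projected onto the range of $\mathcal C_k$. The state response of the new ROM is $(W^T(j\nu I-A)V)^{-1}W^TB$. By (2) and (3), its variation $\delta\xi$ satisfies

$$
\begin{aligned}
\mathcal C_k\delta\xi(\nu)={}&\int K_o(\nu,\mu)e(\mu)\,d\mu\\
&-\iint K_o(\nu,\mu)\frac{(\nu-\zeta)e(\zeta)-(\nu-\mu)e(\mu)}{\mu-\zeta}K_c(\nu,\zeta)^*\,d\mu\,d\zeta .
\end{aligned}\tag{8}
$$

Splitting the double integral into principal values shows that

$$
\mathcal C_k\delta\xi=Te-\Pi_ce,\qquad \Pi_ce(\nu)=\int e(\mu)K_c(\nu,\mu)^*d\mu .
$$

Here $\Pi_c$ is an orthogonal projection.

The derivative $D\mathcal R(G_0)E$ has two parts. The first comes from the variations of $CV$ and $V^TM_iV$, and by (4) it is an orthogonal projection of $E$. The second has the components

$$
C_k\delta\xi(\nu)\quad\text{and}\quad \xi_k(\mu)^*M_{k,i}\delta\xi(\nu)+\delta\xi(\mu)^*M_{k,i}\xi_k(\nu).
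$$

Its norm is at most $\sqrt2\|\mathcal C_k\delta\xi\|\le2(\|T\|+1)\|E\|$. This proves the bound.

In the scalar linear case the two parts add up to $Te$, and both $K_o$ and $\overline{K_c}$ are the kernel of $\Pi$. For $e=1/(\nu-z)$, the quotient in (8) equals $e(\mu)e(\zeta)/e(\nu)$. Hence $Te=2\Pi e-(\Pi e)^2/e$, which is (7). $\square$

### 3.4. A Pole-independent Kernel Inequality

Both $K_o$ and $K_c$ have the form

$$
K(\nu,\mu)=F(\nu)Q^{-1}F(\mu)^*,\qquad F(z)=D(zI-\Lambda)^{-1},\qquad Q=\int F^*F\,d\nu>0, \tag{9}
$$

with $\Lambda=-jA_k$ and $\Lambda=jA_k^T$, respectively. For a component $\mathcal I=(a,b)$ of $\Omega$, put

$$
v_{\mathcal I}(z)=\log\frac{z-a}{b-z}.
$$

**Proposition 3.6.** *Let $K$ be given by (9), where $\Lambda$ is $k\times k$ and has no real eigenvalues. There are matrices $\Phi(\nu,\mu)$, for $\nu,\mu\in\Omega$, with first block row*

$$
\begin{bmatrix}L(\nu,\mu)&-\pi(\nu-\mu)K(\nu,\mu)\end{bmatrix}
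$$

*and with $\Phi(\nu,\zeta)\Phi(\zeta,\mu)=\Phi(\nu,\mu)$. If $\nu,\mu$ lie in the same component $\mathcal I$ and $d=|v_{\mathcal I}(\nu)-v_{\mathcal I}(\mu)|$, then*

$$
\|\Phi(\nu,\mu)\|\le e^{d/4}, \tag{10}
$$

$$
\|\Phi(\nu,\mu)\|\lesssim e^{d/4}\exp\big(-c\,d\,e^{-2\pi^2k/d}\big). \tag{11}
$$

*For a low-pass band the constants are absolute. In that case, with $\rho$ the maximum of $\big|\log|(z+\omega)/(z-\omega)|\big|$ over the eigenvalues $z$ of $\Lambda$, we also have*

$$
\|\Phi(\nu,\mu)\|\lesssim e^{d/4}\exp\big(-c\,(d-2\rho-4\log k)_+\big). \tag{12}
$$

*For a band-pass set, the constants in (11) depend only on $\omega_2/\omega_1$. The norm of $\Phi$ between the midpoints of the two components is also bounded in terms of $\omega_2/\omega_1$.*

The proof is given in Appendix A.

*Remark 1.* Inequality (10) is a two-point analogue, for matrix-valued rational functions, of Bernstein's bound $(1-x^2)^{1/4}|P_n(x)|<\sqrt{2/(\pi n)}$ for Legendre polynomials [11, Theorem 7.3.3]. By itself it does not bound $\|T\|$, because two factors $e^{d/4}$ exactly cancel the decay of $1/(\nu-\mu)$ in the coordinate $v_{\mathcal I}$. The extra factor in (11) is the source of $k/\log k$.

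### 3.5. Proof of the Upper Bounds

Let $\psi(d)\le1$ be the last factor in (11). For a low-pass band, take the minimum of the last factors in (11) and (12).

If $d\ge4\pi^2k/\log(k+1)$, then $e^{-2\pi^2k/d}\ge(k+1)^{-1/2}$. Therefore

$$
\int_0^\infty\psi(d)\,\mathrm dd\le\frac{4\pi^2k}{\log(k+1)}+\frac{\sqrt{k+1}}c\lesssim\frac k{\log(k+1)} .
$$

For a low-pass band, (12) also gives $\int_0^\infty\psi\lesssim1+\rho+\log k$. Clearly $\int_0^\infty\psi\gtrsim1$. By Proposition 3.5, it suffices to prove $\|T\|\lesssim\int_0^\infty\psi$.

Fix a component $\mathcal I$ and cut it into the pieces $\mathcal I_l=\{l\le v_{\mathcal I}<l+1\}$, $l\in\mathbb Z$.

*Equal or adjacent pieces.* Choose $\zeta\in\mathcal I_l$ and write $\Phi(\nu,\mu)=\Phi(\nu,\zeta)\Phi(\zeta,\mu)$ for both kernels. By (10), all factors have norm at most $e^{1/2}$. Each of the two terms in (6) is then the Hilbert transform, preceded and followed by bounded multiplications. These blocks form three block diagonals, so their total norm is $\lesssim1$.

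*The remaining pairs in $\mathcal I$.* Here $d\ge1$. Under the unitary change of variable $v=v_{\mathcal I}(\nu)$, the kernel $1/|\nu-\mu|$ becomes $1/(2\sinh(d/2))$. The kernel of $T$ therefore has norm

$$
\lesssim\frac{e^{d/2}\psi(d)^2}{\sinh(d/2)}\lesssim\psi(d).
$$

Young's inequality bounds this part by a constant times $\int_0^\infty\psi$. This proves Theorem 3.3(a).

*Different components.* For a band-pass set, allow all constants to depend on $\omega_2/\omega_1$. Factor $\Phi$ through the two midpoints, and put $f=e^{|v_{\mathcal I}|/2}\psi(|v_{\mathcal I}|)^2$ on each component $\mathcal I$. The kernel of $T$ then has norm $\lesssim f(\nu)f(\mu)/\omega_1$. Since $d\nu\le|\mathcal I|e^{-|v|}dv$, we have

$$
\int_{\mathcal I}f^2\,d\nu\le2|\mathcal I|\int_0^\infty\psi .
$$

The Cauchy–Schwarz inequality completes the proof of Theorem 3.4(a). $\square$

## 4. Illustrative Examples

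The examples below prove the lower bounds. Since $\kappa\ge1$, we may assume in Theorems 3.3(b) and 3.4(b) that $k$ is large.

### 4.1. Lightly Damped Modes near the Band Edge

Let $\Omega=(-\omega,\omega)$. The substitution $\nu=\omega\tanh(v/2)$, together with the factor $\sqrt{d\nu/dv}$, identifies $L^2(\Omega)$ with $L^2(\mathbb R)$. It takes $1/(\nu-\omega\coth(a/2))$ to a multiple of

$$
\varphi_a(v)=\operatorname{sech}\frac{v-a}2,\qquad \widehat{\varphi_a}(t)=2\pi e^{-jta}\operatorname{sech}\pi t .
$$

Identity (7) is unchanged by this substitution. For real $a$ and small $\eta>0$, the function $\varphi_{a-j\eta}$ is a mode with the stable pole $j\omega\coth((a-j\eta)/2)$. A sum of such modes with real coefficients that are even in $a$ is a real system.

Put

$$
h=\frac{2\pi^2}{\log k},\qquad\sigma=\frac{2\pi}h,\qquad\varepsilon=e^{-\pi\sigma}=\frac1k,\qquad\ell=\frac{kh}8=\frac{\pi^2k}{4\log k}.
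$$

Let $\mathcal A$ consist of the $k$ points of the lattice $h(\mathbb Z+\frac{k+1}2)$ that lie in $[-4\ell,4\ell]$. Let $\mathcal B=h(\mathbb Z+\frac k2)$ be the lattice of midpoints. Fix a smooth even function $w\ge0$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Define

$$
G_0=\sum_{a\in\mathcal A}\varphi_{a-j\eta},\qquad E=\sum_{b\in\mathcal B}w(b/\ell)\varphi_{b-j\eta}-\sum_{a\in\mathcal A}w(a/\ell)\varphi_{a-j\eta},\qquad G_t=G_0+tE .
$$

The system $G_0$ is linear and minimal of order $k$, hence regular. The system $G_t$ has order at most $3k/2+1$.

We claim that, for sufficiently small $\eta>0$,

$$
\lim_{t\downarrow0}\frac{\|G_t-\mathcal R(G_t)\|}{\|G_t-G_0\|}=\frac{\|(I-T)E\|}{\|E\|}\gtrsim\ell . \tag{13}
$$

By (7), both $E$ and $(I-T)E$ converge in $L^2$ as $\eta\to0$. It therefore suffices to estimate their limits, and we set $\eta=0$.

*The perturbation is small.* Up to sign, $E=\sum_{i\in\mathbb Z}(-1)^iw(ih/(2\ell))\,\varphi_{ih/2}$. Poisson summation gives

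$$
|\widehat E(t)|=\frac{4\pi\ell}h\operatorname{sech}\pi t\;\Big|\sum_{q\text{ odd}}\widehat w\big(\ell(t+q\sigma)\big)\Big| .
$$

On $|t+q\sigma|\le1$, the $q$-th term has $L^2$ norm $\lesssim\varepsilon^{|q|}\sqrt\ell/h$. Elsewhere, the bound $|\widehat w(x)|\lesssim|x|^{-3}$ gives a norm $\lesssim h^{-1}\ell^{-2}|q|^{-3}$. Since $\ell^{-2}\le\varepsilon\sqrt\ell$ for large $k$,

$$
\|E\|\lesssim\varepsilon\sqrt\ell/h . \tag{14}
$$

*The error of FLHNOIA is large.* Put $r_b=\varphi_b-\Pi\varphi_b$, which is a real function. By (7),

$$
(I-T)E=\sum_{b\in\mathcal B}w(b/\ell)\,\frac{r_b^2}{\varphi_b}.
$$

All terms are nonnegative, so they cannot cancel. Each of them also has a long tail.

**Proposition 4.1.** *For large $k$ and every $b\in\mathcal B$ with $|b|\le\ell$,*

$$
\int_{|v-b|\le\ell}\frac{r_b^2}{\varphi_b}\,dv\gtrsim\varepsilon\ell .
$$

The proof is given in Appendix B.

There are at least $\ell/h$ such points $b$. The integral of $(I-T)E$ over $[-2\ell,2\ell]$ is therefore $\gtrsim\varepsilon\ell^2/h$. By the Cauchy–Schwarz inequality,

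$$
\|(I-T)E\|\gtrsim\varepsilon\ell^{3/2}/h .
$$

Together with (14), this proves (13), and hence Theorem 3.3(b) with $M_1=0$.

*Remark 2.* The poles of $G_0$ approach $\pm j\omega$ geometrically, and $\rho\asymp k/\log k$. By Theorem 3.3(a), any example with a loss of this order must have $\rho\gtrsim k/\log k$.

### 4.2. A Purely Quadratic Output

For a scalar linear system $G=(A,B,C)$, let $G^\square=(A,B,0,C^TC)$, whose output is $(Cx)^2$.

For the pair $(G^\square,H^\square)$, the matrix $P_{12}$ is the same as for $(G,H)$. The matrix $X_{12}$ is multiplied by the scalar $2\langle G,H\rangle$, which is nonzero near $G_0$. Thus $G_0^\square$ is regular, and uniqueness of the fixed point gives $\mathcal R(G^\square)=\mathcal R(G)^\square$.

With $N=(G+H)/2$, direct expansion gives

$$
\|G^\square-H^\square\|^2=2\|G-H\|^2\|N\|^2+2\langle G-H,N\rangle^2 .
$$

The second term is at most the first. Passing from $G_t$ to $G_t^\square$ therefore reduces the limit in (13) by a factor of at most $\sqrt2$. This completes the proof of Theorem 3.3. $\square$

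### 4.3. Comparison with FLBT

**Corollary 4.2.** *For large $k$ and sufficiently small $t>0$, the order-$k$ FLBT approximation of the linear system $G_t$ of Section 4.1 has error $\gtrsim(k/\log k)\,e_k(G_t)$.*

*Proof.* The operator $\mathcal O\mathcal P$ has kernel

$$
CR(\nu)R(\mu)B=\frac{G_1(j\mu)-G_1(j\nu)}{j(\nu-\mu)}.
$$

It is thus affine in $t$, and it has rank $k$ at $t=0$. Its dominant singular subspaces have bases $f_t,f_t'$ that depend smoothly on $t$.

As in (2)–(4), the projected model is a smooth function of $(f,f',t)$. At $t=0$ it equals $G_0$ for all $(f,f')$ near $(f_0,f_0')$. Its derivative in $t$ can therefore be computed with $f_0,f_0'$ frozen.

These frozen bases span the columns of $\xi_k(\cdot)^*$ and of $C_kR_k(\cdot)$. They give exactly the FLHNOIA step from $G_0$. The derivative is thus $TE$, and (13) applies. $\square$

### 4.4. Band-pass Intervals

Put $\omega=\omega_2-\omega_1$, $\omega_0^2=\omega_1\omega_2$ and $Z(\nu)=\nu-\omega_0^2/\nu$. The function $Z$ maps each component of $\Omega$ onto $(-\omega,\omega)$. The two preimages of a point have product $-\omega_0^2$, and $1/Z'=\nu^2/(\nu^2+\omega_0^2)$. Hence

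$$
\int_\Omega f(Z)\,d\nu=\int_\Omega\frac{\omega_0^2}{\nu^2}f(Z)\,d\nu=\int_{-\omega}^\omega f,\qquad\int_\Omega\frac{f(Z)}\nu\,d\nu=0 . \tag{15}
$$

*Proof of Theorem 3.4(b).* The standard low-pass to band-pass transformation of a stable linear system $G$ is the stable system

$$
G^\flat=\left(\begin{bmatrix}A&-\omega_0I\\\omega_0I&0\end{bmatrix},\ \begin{bmatrix}B\\0\end{bmatrix},\ \begin{bmatrix}C&0\end{bmatrix}\right).
$$

Its state and output responses are

$$
\xi^\flat=\begin{bmatrix}\xi(Z)\\\frac{\omega_0}{j\nu}\xi(Z)\end{bmatrix},\qquad C^\flat R^\flat=\begin{bmatrix}CR(Z)&-\frac{\omega_0}{j\nu}CR(Z)\end{bmatrix}.
$$

By (15), the transformation preserves norms. It also replaces each of $P_{12},P_k,X_{12},X_k$ by a block-diagonal matrix containing two copies of it. Consequently it commutes with the step (1), and $\mathcal R(G^\flat)=\mathcal R(G)^\flat$. Thus (13) carries over to reduced order $2k$. $\square$

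*Proof of Theorem 3.4(c).* Take $G_0(j\nu)=1/(j\nu+\lambda)$ and let $\lambda\to\infty$. Both kernels tend to the constant $1/(2\omega)$. Put

$$
v(\mu)=\mathrm{p.v.}\!\int\frac{d\zeta}{\mu-\zeta}=\log\frac{\omega+Z(\mu)}{\omega-Z(\mu)}.
$$

The operator $T$ then tends in norm to

$$
T_\infty e(\nu)=\frac1\omega\int e\,d\mu+\frac1{2\omega^2}\int(\nu-\mu)v(\mu)e(\mu)\,d\mu .
$$

The function $v$ is odd. By the Weierstrass theorem, $e=jv$ is an $L^2$ limit of real stable systems. Moreover,

$$
T_\infty e=\frac{j\nu}{2\omega^2}\int v^2\,d\mu .
$$

By (15), $\int v^2d\mu=2\pi^2\omega/3$. Also $\int\nu^2d\nu\ge\omega(\omega_1+\omega_2)^2/2$. Therefore

$$
\frac{\|T_\infty e\|}{\|e\|}\ge\frac{\pi(\omega_1+\omega_2)}{2\sqrt3\,\omega},
$$

and Proposition 3.5 gives the claim. $\square$

For the interval $[28,29]$ rad/sec used in [1], this gives $\kappa_1(\Omega)>50$.

## 5. Conclusion

Near regular systems of order $k$, and with exact Gramians, FLHNOIA is near-optimal in a quantitative sense. On a low-pass band, direct minimization of the error can improve on its best fixed point by a factor of order $k/\log k$, and by no more. The loss is at most logarithmic in $k$ when the poles stay away from the band edges. On narrow band-pass intervals it can be large even for one state.

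The results are local, and the size of the neighborhood depends on $G_0$. We have not bounded the loss for systems far from $\mathcal M_k$, or the effect of the filter approximation used in [1].

## Appendix A. Proof of Proposition 3.6

Step 1 is the standard construction of a $J$-unitary rational matrix function from a Lyapunov equation [12]. Step 2 continues a Weyl-type function through the band, an idea familiar from the theory of reflectionless operators.

**Step 1: construction of $\Phi$.** Put

$$
D_1=\int F\,d\nu,\qquad \mathbf D=\begin{bmatrix}D\\D_1\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \mathbf F(z)=\mathbf D(zI-\Lambda)^{-1}.
$$

Since $F(\nu)\Lambda=\nu F(\nu)-D$, we have $Q\Lambda-\Lambda^*Q=\mathbf D^*J\mathbf D$. Hence

$$
\mathbf F(\bar z)^*J\mathbf F(z)=Q(zI-\Lambda)^{-1}-(zI-\Lambda^*)^{-1}Q. \tag{16}
$$

Define

$$
\Phi_0(z,z')=I-(z-z')\mathbf F(z)Q^{-1}\mathbf F(\bar z')^*J .
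$$

Multiply out, using (16) and the resolvent identity $(z-z')\mathbf F(z)(z'I-\Lambda)^{-1}=\mathbf F(z')-\mathbf F(z)$. This gives

$$
\Phi_0(z,z')\Phi_0(z',z'')=\Phi_0(z,z'').
$$

Directly from the definition, $\Phi_0(z,z')^*J=J\Phi_0(\bar z',\bar z)$. For real $\nu$, these two identities give

$$
\Phi_0(\nu,z)^*(jJ)\Phi_0(\nu,z)=jJ+2\operatorname{Im}z\;J\mathbf F(\bar z)Q^{-1}\mathbf F(\bar z)^*J^* . \tag{17}
$$

Let $\gamma(z)=\int d\zeta/(z-\zeta)$, and put $v(z)=\gamma(z)\pm j\pi$ for $\pm\operatorname{Im}z>0$. The function $v$ extends holomorphically to $\mathcal D=\mathbb C\setminus(\mathbb R\setminus\Omega)$. On $\Omega$ it equals the principal value of the integral, and $|\operatorname{Im}v|<\pi$ throughout $\mathcal D$. For a low-pass band, $v=v_\Omega$.

The resolvent identity gives

$$
\int\frac{F(\zeta)}{z-\zeta}\,d\zeta=\gamma(z)F(z)+D_1(zI-\Lambda)^{-1}. \tag{18}
$$

The same formula holds on $\Omega$ with the principal value on the left and $v$ in place of $\gamma$.

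Set

$$
U(z)=\frac1{\sqrt\pi}\begin{bmatrix}\pi I&0\\v(z)I&I\end{bmatrix},\qquad\Phi(\nu,z)=U(\nu)\Phi_0(\nu,z)U(z)^{-1}.
$$

On $\Omega$ we have $U^*JU=J$. By (18), the two blocks of $U(\mu)\mathbf F(\mu)$ are $\sqrt\pi F(\mu)$ and $\pi^{-1/2}\,\mathrm{p.v.}\!\int F(\zeta)(\mu-\zeta)^{-1}d\zeta$. This gives the stated first block row. It also shows that $\Phi(\nu,\mu)$ is $J$-unitary for $\nu,\mu\in\Omega$.

**Step 2: proof of (10).** Fix $\nu\in\mathcal I$ and define

$$
Y(z)=\frac1{\sqrt2}\Phi(\nu,z)\begin{bmatrix}I\\-jI\end{bmatrix}=\frac1{\sqrt{2\pi}}U(\nu)\Phi_0(\nu,z)\begin{bmatrix}I\\-(v(z)+j\pi)I\end{bmatrix}.
$$

Put $\alpha=[I,\ jI]\,Y/\sqrt2$ and $\beta=[I,\ -jI]\,Y/\sqrt2$. By (17),

$$
\alpha^*\alpha-\beta^*\beta=Y^*(jJ)Y=\frac{\pi+\operatorname{Im}v(z)}\pi I+\frac{\operatorname{Im}z}\pi\,\Gamma Q^{-1}\Gamma^*, \tag{19}
$$

where $\Gamma=\overline{(v(z)+j\pi)}\,F(\bar z)+D_1(\bar zI-\Lambda)^{-1}$.

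The right side of (19) is positive for $\operatorname{Im}z\ge0$. For $\operatorname{Im}z<0$, (18) gives $\Gamma=\int F(\zeta)(\bar z-\zeta)^{-1}d\zeta$. Bessel's inequality then yields

$$
|\operatorname{Im}z|\,\Gamma Q^{-1}\Gamma^*\le|\operatorname{Im}z|\int\frac{d\zeta}{|z-\zeta|^2}\;I=(\pi+\operatorname{Im}v(z))\,I .
$$

Thus (19) is positive semidefinite on $\mathcal D$, away from the eigenvalues of $\Lambda$ and $\Lambda^*$. At such points $Y$ has full column rank, so $\alpha$ is invertible. After removal of its singularities, $\tau=\beta\alpha^{-1}$ is holomorphic on $\mathcal D$, with

$$
\|\tau\|\le1,\qquad\tau(\nu)=0 .
$$

For $\mu\in\Omega$, write the $J$-unitary matrix $\Phi(\nu,\mu)$ in the orthonormal basis given by the columns of $[I,\mp jI]^T/\sqrt2$. Its polar decomposition has the form

$$
\exp\begin{bmatrix}0&S^*\\S&0\end{bmatrix}\operatorname{diag}(U_1,U_2)
$$

with $U_1,U_2$ unitary. Hence $\|\tau(\mu)\|=\tanh\|S\|$, and

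$$
\log\|\Phi(\nu,\mu)^{\pm1}\|=\operatorname{artanh}\|\tau(\mu)\| . \tag{20}
$$

The function $\chi(z)=\tanh\big((v_{\mathcal I}(z)-v_{\mathcal I}(\nu))/4\big)$ maps $\mathbb C\setminus(\mathbb R\setminus\mathcal I)\subset\mathcal D$ conformally onto the unit disc. The Schwarz lemma gives $\|\tau\|\le|\chi|$, and (20) proves (10).

For a band-pass set, apply the Schwarz–Pick lemma on $\mathcal D$ to the scalar functions $x^*\tau y$, with $x,y$ unit vectors. This bounds $\Phi$ between the midpoints in terms of their hyperbolic distance in $\mathcal D$, which depends only on $\omega_2/\omega_1$.

**Step 3: proof of (11) and (12) for a low-pass band.** For real $x\notin\overline\Omega$, (19) gives $\alpha^*\alpha-\beta^*\beta=2I$ at $x+j0$. Hence

$$
\|\tau(x+j0)\|^2\le1-2\|Y(x+j0)\|^{-2}. \tag{21}
$$

To bound $Y$, write $Y(x+j0)=Y_1(x)-j\sqrt2\,Y_2(x)$, where

$$
Y_1(z)=\frac1{\sqrt{2\pi}}U(\nu)\Phi_0(\nu,z)\begin{bmatrix}I\\-\gamma(z)I\end{bmatrix},\qquad Y_2(z)=\sqrt\pi\,U(\nu)\Phi_0(\nu,z)\begin{bmatrix}0\\I\end{bmatrix}.
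$$

Both functions are meromorphic on $\overline{\mathbb C}\setminus\overline\Omega$, with poles among the zeros of $\det(zI-\Lambda^*)$. They grow at most logarithmically at the band edges. Their boundary values at $\mu\in\Omega$ equal $\Phi(\nu,\mu)$ times a matrix with orthonormal columns.

The variable $s=\gamma(z)$ maps $\overline{\mathbb C}\setminus\overline\Omega$ conformally onto the strip $|\operatorname{Im}s|<\pi$. Let $s_1,\dots,s_k$ be the images of the eigenvalues of $\Lambda^*$, and form the Blaschke product

$$
\mathfrak b(s)=\prod_{i=1}^k\frac{\sinh((s-s_i)/4)}{\cosh((s-\bar s_i)/4)} .
$$

For real $s$ it satisfies $|\mathfrak b(s)|\ge e^{-\Delta(s)}$, where

$$
\Delta(s)=\sum_{i=1}^k\log\coth\frac{|s-\operatorname{Re}s_i|}4,\qquad\int_{\mathbb R}\Delta\,ds=\pi^2k .
$$

In the strip, $|\cosh(s/4)|\ge e^{|\operatorname{Re}s|/4}/(2\sqrt2)$. The functions $\mathfrak bY_i/\cosh((s-v(\nu))/4)$ are therefore bounded and holomorphic. By (10), their boundary values have norm at most $2\sqrt2$.

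The maximum principle now gives $\|Y(x+j0)\|\le8e^{\Delta(s)}$ for real $s=\gamma(x)$ with $|s-v(\nu)|\le1$. By (21),

$$
\log\|\tau(x+j0)\|\le-\tfrac1{64}e^{-2\Delta(s)} . \tag{22}
$$

In the coordinate $v$, the point $x+j0$ is $s+j\pi$. The function $\log\|\tau/\chi\|$ is subharmonic and nonpositive on the strip. Seen from a real point $v_0$, harmonic measure on the upper edge has density $\frac1{4\pi}\operatorname{sech}\frac{s-v_0}2$.

Let $v(\mu)=v(\nu)+1$ and $\mathcal J=\int_{v(\nu)}^{v(\mu)}e^{-2\Delta}ds\le1$. Then (22) yields

$$
\|\tau(\mu)\|\le e^{-c\mathcal J}\tanh\tfrac14 .
$$

By (20) and the convexity of $\operatorname{artanh}$, we obtain $\log\|\Phi(\nu,\mu)\|\le\frac14-c\mathcal J$, with a smaller $c$.

For arbitrary $\nu<\mu$, multiply over consecutive unit steps and use (10) on the remainder:

$$
\log\|\Phi(\nu,\mu)\|\le\frac d4+c-c\int_{v(\nu)}^{v(\mu)}e^{-2\Delta}\,ds . \tag{23}
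$$

The case $\nu>\mu$ follows from (20). By Jensen's inequality, the integral in (23) is at least $d\,e^{-2\pi^2k/d}$. This proves (11).

Finally, $|\operatorname{Re}s_i|\le\rho$, so $\Delta(s)\le1$ for $|s|\ge\rho+2\log k+4$. This proves (12).

**Step 4: band-pass sets.** Let $\mathcal I'$ be the other component, and write $\gamma=\gamma_{\mathcal I}+\gamma_{\mathcal I'}$ according to the two parts of the integral. Repeat Step 3 with $s=\gamma_{\mathcal I}(z)$ and $v_{\mathcal I}$, allowing constants to depend on $\omega_2/\omega_1$. Apply the maximum principle on $\overline{\mathbb C}\setminus\overline\Omega$ to

$$
\frac{\mathfrak b(s)\,Y_i(z)}{\cosh\big((s-v_{\mathcal I}(\nu))/4\big)\,\cosh\big(\gamma_{\mathcal I'}(z)/4\big)} .
$$

Its boundary values on $\mathcal I$ are bounded as before. On $\mathcal I'$ they are bounded because $s$ is bounded there and, by Step 2,

$$
\|\Phi(\nu,\mu)\|\lesssim e^{|v_{\mathcal I}(\nu)|/4}e^{|v_{\mathcal I'}(\mu)|/4}.
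$$

When the real number $s=\gamma_{\mathcal I}(x)$ exceeds a suitable constant in modulus, $x$ lies outside $\overline\Omega$ and $\gamma_{\mathcal I'}(x)$ is bounded. Thus (22) holds for such $s$, with a different constant. This excludes only a bounded number of unit steps, for which (10) suffices. Hence (23), and with it (11), holds with modified constants. $\square$

## Appendix B. Proof of Proposition 4.1

Translate so that $b=0$. We first treat the infinite lattice $h(\mathbb Z+\frac12)$, using the standard projection formula for shift-invariant spaces [13].

Let $S_0(t)$ and $S_1(t)$ be the sums of $\operatorname{sech}^2\pi(t+q\sigma)$ over even and odd $q$, respectively. Put $S=S_0+S_1$ and $\Theta=(S_0-S_1)/S$. Define $r$ by

$$
\widehat r(t)=2\pi\operatorname{sech}(\pi t)\,(1-\Theta(t))=4\pi\operatorname{sech}(\pi t)\,\frac{S_1(t)}{S(t)} .
$$

Since $\Theta(t+\sigma)=-\Theta(t)$, we can write $\Theta=\sum_ac_ae^{-jta}$, summed over the lattice. Therefore $r=\varphi_0-\sum_ac_a\varphi_a$. For each lattice point $a$, periodization shows that $\langle r,\varphi_a\rangle$ is a multiple of

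$$
\int_0^\sigma(S_0-S_1-\Theta S)e^{jta}dt=0 .
$$

**Estimates in a strip.** For $|y|\le\frac14$ we have

$$
|\operatorname{sech}\pi(t+jy)|\asymp\operatorname{sech}\pi t,\qquad |S_i(t+jy)|\le2S_i(t).
$$

Let $z=t+jy$ with $0\le t\le\sigma$. The terms $q=0$ and $q=-1$ of $S(z)$ add up to

$$
\frac{1+\cosh\pi\sigma\,\cosh2\pi(z-\sigma/2)}{\cosh^2\pi z\,\cosh^2\pi(z-\sigma)} .
$$

The denominator has modulus $\asymp\varepsilon^{-2}$, and the remaining terms of $S$ are $O(\varepsilon^2)$.

Write $|y|=\frac14-\delta$, and let $t'$ be the distance from $t$ to the nearest odd multiple of $\sigma/2$. Then

$$
|\cosh2\pi(z-\sigma/2)|^2=\sinh^22\pi t'+\sin^22\pi\delta .
$$

Since $S$ is $\sigma$-periodic, there is an absolute constant $c_0$ such that, for all real $t$ and $c_0\varepsilon\le\delta\le\frac14$,

$$
|S(t+jy)|\asymp\varepsilon e^{2\pi t'}\min\{1,\delta+t'\}\asymp S(t)\min\{1,\delta+t'\}. \tag{24}
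$$

In particular, $\widehat r$ and $\Theta$ are holomorphic for $|y|\le\frac14-c_0\varepsilon$.

For $|t|\ge\sigma/2$, use $S_1\le S$. For $|t|\le\sigma/2$, use $S_1(t)\lesssim\varepsilon e^{-2\pi t'}$. In both cases,

$$
|\widehat r(t+jy)|\lesssim\frac{\sqrt\varepsilon\,e^{-\pi\left||t|-\sigma/2\right|}}{\min\{1,\delta+t'\}} .
$$

For $|t-\sigma/2|\le1$, the term $q=-1$ dominates $S_1$, so $|S_1(t+jy)|\asymp\varepsilon$. On that interval we also have

$$
|\widehat r(t+jy)|\gtrsim\frac{\sqrt\varepsilon}{\delta+t'}.
$$

The Paley–Wiener and Plancherel theorems, applied with both signs of $y$, now give

$$
\int_{\mathbb R}e^{(\frac12-2\delta)|v|}\,r(v)^2\,dv\asymp\frac\varepsilon\delta\qquad(c_0\varepsilon\le\delta\le\tfrac14). \tag{25}
$$

Apply (25) with $\delta/2$ in place of $\delta$. It shows that the part of the integral in (25) over $|v|>\ell$ is $\lesssim e^{-\delta\ell}\varepsilon/\delta$.

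Choose $\delta=c_1/\ell$ with a sufficiently large absolute constant $c_1$. This choice is admissible for large $k$, because $\varepsilon\ell\to0$ and $\ell\to\infty$. We obtain

$$
\int_{|v|\le\ell}\cosh(v/2)\,r(v)^2\,dv\gtrsim\varepsilon\ell . \tag{26}
$$

**Passage to the finite lattice.** By (24), $\Theta$ is bounded by an absolute constant on $|y|\le\frac15$. Hence $|c_a|\lesssim e^{-|a|/5}$.

Since $\Pi r=0$, we have

$$
r_b-r=(I-\Pi)\sum_ac_a\varphi_a .
$$

The set $\mathcal A$ contains every lattice point within distance $3\ell$ of $b$, and $I-\Pi$ annihilates the corresponding terms. Therefore $\|r_b-r\|\lesssim h^{-1}e^{-3\ell/5}$, and

$$
\int_{|v|\le\ell}\cosh(v/2)\,(r_b-r)^2\,dv\lesssim h^{-2}e^{\ell/2-6\ell/5}=o(\varepsilon\ell).
$$

Thus (26) also holds with $r_b$ in place of $r$. $\square$
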